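# Detecting structure of unknown orientation: one statistic matches all noise-tolerant statistics of a given order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huber (1981) asked which features of high dimensional data can be detected, and by which methods. We study this question for tests of standard normality in $R^p$ based on statistics of order $k$, that is, sums of arbitrary functions of at most $k$ observations.

From the Gaussian kernel estimate we construct one statistic, of order $4k$, whose null expectation is bounded independently of the dimension and the sample size $n$. It diverges under an alternative whenever some statistic of order $k$, bounded in probability under the null, diverges under that alternative in random orientation and after a fixed, arbitrarily small Gaussian blur. No moment conditions and no additional observations are needed. A power inequality holds against arbitrary threshold tests of order $k$, if these must also tolerate dilution by a constant factor.

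For substructures of at most $\sqrt n$ points, with $p/\log n\to\infty$ and blur $1/\log n$, we find the detection boundary for every configuration and every fixed order $k\ge2$, up to powers of $\log n$. It is given by the volumes of the simplices spanned by the substructure.

## 1. Why a single statistic?

Different kinds of structure seem to call for different tools. Huber (1981, Section 4) assigns tight clumps to nearest neighbor techniques and concentrations near hyperplanes to projection pursuit. He suspects that features of intermediate dimension are harder than either. In his Section 10 he also shows why the obvious general purpose tool, the $p$-dimensional kernel estimate, looks useless: its bumps do not even overlap.

Later theory supports this pessimism. A goodness of fit test has appreciable local power in only finitely many directions (Janssen 2000). In sufficiently high dimension, any given test can be improved at no asymptotic cost (Kock and Preinerstorfer 2019).

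We shall see that the picture changes if three requirements are placed on the competing statistics:

(1) they are sums of terms involving at most $k$ observations each;

(2) they do not know the orientation of the structure;

(3) they tolerate a little Gaussian noise.

Apart from this, a competitor may be tailored to the true distribution. We show that one explicit functional of the kernel estimate diverges whenever any such competitor does, in every dimension and at the same sample size (Theorem 4.1 and Corollary 4.2). Section 5 compares power functions, at the price of diluting the competitor's alternative by a constant factor. Section 6 treats slightly blurred substructures of at most $\sqrt n$ points when $p\gg\log n$, and says explicitly which of them can be seen by tests of order $k$.

The closest earlier results on simultaneous optimality concern sparse mixtures without an unknown orientation (Donoho and Jin 2004, Cai and Wu 2014), and subgraphs planted in a random graph (Yu, Zadik and Zhang 2024).

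Our tools come partly from the theory of low degree likelihood ratios. Requirement (3) appears in Hopkins (2018), counting degree by observations in Brennan et al. (2021), and the use of orthogonal invariants in Kunisky, Moore and Wein (2024). That theory computes the norm of a truncated likelihood ratio for a specified alternative. Here we compute it for a smoothed copy of the data, and use the result as the test statistic. The idea of certifying a data set against a whole class of functions also occurs in testable learning (Gollakota, Klivans and Kothari 2023).

A bound on this norm controls only expectations of statistics. Diakonikolas, Kane, Liu and Pittas (2025) obtained lower bounds for polynomial threshold tests in the model with one hidden non-normal direction, and Hsieh et al. (2026) derive other rigorous consequences of low degree bounds. We need arbitrary alternatives and arbitrary measurable terms, and most of the work in Sections 4 and 5 serves that purpose.

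## 2. Statistics of bounded order

Let $\gamma=N(0,I_p)$, and let $Y=(Y_1,\dots,Y_n)$ be a sample from $\gamma$. For an index set $S$ write $x_S=(x_i)_{i\in S}$. A statistic has *order $k$* if
$$F(x)=\sum_{|S|\le k}h_S(x_S)$$
with arbitrary real Borel functions $h_S$.

Examples are multivariate skewness and kurtosis with known covariance, kernel and energy statistics, and the number of clumps of $k$ points of given diameter. The test based on the closest pair, or on the smallest simplex with $k$ vertices, is obtained by thresholding such a count. Polynomials of degree $k$ form a much smaller class; compare Jia and Vijayaraghavan (2026) for structure that polynomials of low degree miss.

Norms refer to the null distribution, and $\|\cdot\|=\|\cdot\|_2$. The letter $C$ denotes constants depending only on $k$. Every $f\in L^2$ has the orthogonal Hoeffding decomposition
$$f=\sum_S f_S,\qquad f_S=\sum_{A\subset S}(-1)^{|S\setminus A|}E[f\mid x_A],$$
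where $f_S$ has mean zero in each of its variables. Let $\mathcal P_k$ be the closed subspace on which $f_S=0$ for $|S|>k$. Put
$$I_A^f(x_A)=\sum_{S\supset A}E[f_S^2\mid x_A].$$
Counting subsets gives, for $f\in\mathcal P_k$,
$$\sum_{A\supset A'}E[I_A^f\mid x_{A'}]\le2^kI_{A'}^f,\qquad\text{in particular}\quad\sum_AEI_A^f\le2^k\|f\|^2.\tag{2.1}$$
If $x_A$ is frozen, the component of $f(x_A,\cdot)$ with index $B\subset A^c$ is
$$\sum_{A'\subset A}f_{A'\cup B}.\tag{2.2}$$
Hence
$$E[f^2\mid x_A]^{1/2}\le\sum_{A'\subset A}(I^f_{A'})^{1/2}.\tag{2.3}$$

**Lemma 2.1.** *If $f\in\mathcal P_k$ and $u$ is bounded, then*
$$|Ef^2u|\le2^k\sum_{|A|\le k}E\Big[I_A^f\;E[u^2\mid x_A]^{1/2}\Big].$$

*Proof.* Write $f^2=\sum_A\sum_{B,B'}f_{A\cup B}f_{A\cup B'}$ with $A,B,B'$ pairwise disjoint, and freeze $x_A$. The two factors are then independent. Products with different unions $B\cup B'$ are orthogonal, and each union arises at most $4^k$ times. Thus the inner sum has conditional norm at most $2^kI_A^f$. Now apply the Schwarz inequality. ∎

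## 3. Kernel estimates averaged over orientations

Choose a kernel width $0<\tau<1$ and put $\rho=(1-\tau^2)^{1/2}$. If $Z\sim\gamma$, the density of $\rho x+\tau Z$ relative to $\gamma$ is Mehler's kernel
$$K_\rho(x,y)=(1-\rho^2)^{-p/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2|x|^2-\rho^2|y|^2}{2(1-\rho^2)}.$$
It satisfies $\int K_\rho(x,y)K_\rho(x',y)\,\gamma(dy)=K_{\rho^2}(x,x')$.

Given data $x=(x_1,\dots,x_n)$, define their *smoothed copy* $X^*$ by
$$X_i^*=\rho Rx_{\pi(i)}+\tau Z_i.$$
Here $R$ is a uniformly distributed orthogonal matrix, $\pi$ is a uniform permutation, the $Z_i$ are standard normal, and all are independent.

If $x$ is a sample from a distribution $P$, then $X^*$ is a sample from the blurred distribution $P_\tau$ in random orientation. Here $P_\tau$ is the law of $\rho\xi+\tau Z$ with $\xi\sim P$. Note that $\gamma_\tau=\gamma$.

For fixed $x$, let $L_x$ be the density of $X^*$ relative to $\gamma^n$. Our statistic is the squared norm of its projection on $\mathcal P_d$:
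$$\Omega_d(x)=\sum_{|S|\le d}\|(L_x)_S\|^2.$$
Since $(L_x)_S(y)=E_{R,\pi}\prod_{i\in S}\big(K_\rho(Rx_{\pi(i)},y_i)-1\big)$, we have explicitly
$$\Omega_d(x)=1+\sum_{j=1}^{\min(d,n)}\frac{(n-j)!}{j!\,n!}\sum_{\mathbf i,\mathbf l}E_R\prod_{a=1}^j\big(K_{\rho^2}(x_{i_a},Rx_{l_a})-1\big),\tag{3.1}$$
where $\mathbf i$ and $\mathbf l$ each run over the $j$-tuples of distinct indices.

Thus $\Omega_d$ has order $2d$, and each of its $O(n^{2d})$ terms depends only on two $j\times j$ Gram matrices. Roughly, it collects the moments of the overlap between the kernel estimate and a randomly rotated copy of itself.

**Proposition 3.1.** *For all $n$ and $p$,*
$$E\,\Omega_d(Y)\le D_d:=\sum_{j=0}^d\tau^{-j(j+1)}.$$
*Hence the test rejecting when $\Omega_d>D_d/\alpha$ has level at most $\alpha$.*

*Proof.* For $u=(u_1,\dots,u_j)$ put $\Phi(u,y)=E_R\prod_aK_\rho(Ru_a,y_a)$ and
$$\kappa(u)=\|\Phi(u,\cdot)\|^2=E_R\prod_aK_{\rho^2}(u_a,Ru_a).\tag{3.2}$$
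Let $\Psi(u)\in L^2(\gamma^j)$ be the top Hoeffding component of $\Phi(u,\cdot)$, averaged over the orderings of $u$. Then $\|\Psi(u)\|^2\le\kappa(u)$, and for $|S|=j$,
$$(L_x)_S=\binom nj^{-1}\sum_{|T|=j}\Psi(x_T).$$
As $K_\rho$ is symmetric, $\Psi$ has mean zero in each $u_a$. So the $\Psi(Y_T)$ are orthogonal, and the sets $S$ of size $j$ together contribute at most $E\kappa(Y_1,\dots,Y_j)$.

This expectation is the squared Hilbert–Schmidt norm of the operator with kernel $\Phi$. The operator projects on the rotation invariant functions and multiplies the Hermite component of degree $l$ by $\rho^l$. Therefore $E\kappa=\sum_l\rho^{2l}d_l$, where $d_l$ is the dimension of the invariant part of that component.

Passing to leading terms identifies this part with the homogeneous invariant polynomials of degree $l$. Every invariant polynomial is a polynomial in the $j(j+1)/2$ inner products (Weyl 1939). Hence
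$$E\kappa\le(1-\rho^4)^{-j(j+1)/2}\le\tau^{-j(j+1)}.\qquad∎$$

Averaging over orientations has thus replaced the dimension $jp$ of a $j$-tuple by at most $j(j+1)/2$.

## 4. Comparison with all statistics of order $k$

The main result is an inequality valid for each individual data set.

**Theorem 4.1.** *Let $F$ have order $k$, and suppose that $\Pr(|F(Y)|>\eta)\le\eta$ for some $0<\eta<1$. Then, for all $n$, $p$, $\tau$ and all data $x$,*
$$\Pr(|F(X^*)|\ge1)\le C\big(\eta\,\Omega_{2k}(x)\big)^{1/2}.$$

**Corollary 4.2.** *Fix $k$ and $\tau$. Let the dimension $p$ and the distribution $P$ depend on $n$ in any way. Suppose that there are statistics $F_n$ of order $k$ which are bounded in probability under the null, while $|F_n|\to\infty$ in probability for $n$ observations from $P_\tau$ in random orientation. Then $\Omega_{2k}\to\infty$ in probability for $n$ observations from $P$, in every orientation.*

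The difficulty is that $F$ need not have moments, and the alternative may live precisely where the null distribution does not. We therefore split $F$ into a part with a small fourth moment and a count of exceptional tuples.

Truncation of U-statistics level by level occurs in Latała and Zinn (2000). The last step below is a known type of moment inequality; compare Giné, Latała and Zinn (2000) and Keevash et al. (2024).

**Lemma 4.3.** *Let $g\in\mathcal P_k$ and $\Pr(|g(Y)|>\eta)\le\eta$. Then there are $f,N\in\mathcal P_k$, with $N$ taking nonnegative integer values, such that*
$$g=f\ \text{ a.e. on }\{N=0\},\qquad\|f\|_4\le C\eta,\qquad\|N\|\le C\sqrt\eta.$$

*Proof.* Let $c_k$ be a small constant, to be fixed below. Put $c_{j-1}=c_j^3$ for $j=k,\dots,1$, and $c=2^{k+3}c_k$. If $\eta>c_0$, take $N=1$ and $f=0$. So assume $\eta\le c_0$.

*(i) The exceptional tuples.* Let $b_0$ be the indicator of $\{|g|>\eta\}$. For $|S|\le k$, call $x_S$ *heavy* if $E[b_0\mid x_S]>c_{|S|}$, and *minimal* if it is heavy and no proper subtuple is. Call it *bad* if some subtuple, possibly itself, is heavy, and *good* otherwise. The empty tuple is good. Let $N(x)$ be the number of minimal subtuples of $x$.

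Freeze a tuple $x_A$ that is not heavy, with $|A|<k$. Suppose that $x_{A\cup B}$ is minimal, where $B\neq\emptyset$ is disjoint from $A$ and $|A\cup B|=j$. Then the component of $b_0(x_A,\cdot)$ with index $B$ is at least $c_j-2^kc_{j-1}\ge c_{|A|+1}/2$. By Parseval's identity,
$$\sum_{B\ne\emptyset}\Pr(x_{A\cup B}\text{ minimal}\mid x_A)\le\frac{4E[b_0\mid x_A]}{c_{|A|+1}^2}\le4c_k.\tag{4.1}$$
With $A=\emptyset$ this gives $EN\le4\eta/c_1^2$.

Now let $|S|\le k$, and sort the minimal tuples by their intersection $A$ with $S$. By (4.1), those not contained in $S$ have conditional expected number at most $2^{k+2}c_k$. Hence $E[N\mid x_S]\le2^k+1$ always, which gives $EN^2\le(2^k+1)EN$.

Let $b$ be the indicator that $b_0=1$ or $N>0$. The same count shows that
$$E[N\mid x_S]\le c,\qquad E[b\mid x_S]\le c\qquad\text{for good }x_S.\tag{4.2}$$

*(ii) The function $f$.* Consider the square integrable functions $\psi(x_S)1\{x_S\text{ bad}\}$ with $|S|\le k$. They lie in $\mathcal P_k$ and vanish on $\{N=0\}$. Let $f$ be $g$ minus its projection on their closed linear span. Then $f=g$ on $\{N=0\}$, so $|f|\le\eta$ where $b=0$. Moreover,
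$$E[f\mid x_S]=0\quad\text{for almost all bad }x_S.\tag{4.3}$$

*(iii) Conditional second moments.* Freeze $x_V$ with $|V|\le k$. In this step all expectations and norms are conditional on $x_V$, and the sets $A,A',B$ are disjoint from $V$. Let $h$ be the projection of $f(x_V,\cdot)$ on the functions of order $k'=k-|V|$. For $|A|\le k'$ we have $E[h\mid x_A]=E[f\mid x_{V\cup A}]$. In particular, $h=0$ if $x_V$ is bad.

For good $x_V$ we claim that
$$Eh^2b\le\tfrac12Eh^2.\tag{4.4}$$
Call $A$ *critical* if $x_{V\cup A}$ is bad but $x_{V\cup A'}$ is good for all $A'\subsetneq A$. Whenever $x_{V\cup A}$ is bad, $A$ has a critical subset. So Lemma 2.1, (4.2) and (2.1) give
$$Eh^2b\le4^k\sqrt c\,Eh^2+4^k\sum_AE\big[I_A^h\,1\{A\text{ critical}\}\big].\tag{4.5}$$

If $A$ is critical and $|A\cup B|\le k'$, then by (4.3) the component of $h(x_A,\cdot)$ with index $B$ vanishes. By (2.2), $h_{A\cup B}=-\sum_{A'\subsetneq A}h_{A'\cup B}$, and so
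$$I_A^h\le2^k\sum_{A'\subsetneq A}I_{A'}^h.$$
Every critical set equals $S\setminus V$ for some minimal $x_S$, so there are at most $N$ of them. The last sum in (4.5) is therefore at most
$$2^k\sum_{A'}E\big[I_{A'}^h\,1\{x_{V\cup A'}\text{ good}\}\,N\big]\le4^kc\,Eh^2,$$
again by (4.2) and (2.1). We now fix $c_k$ so that $4^k\sqrt c+16^kc\le1/2$. This proves (4.4).

Put $\Sigma=\sum_{V'\subsetneq V}(I^f_{V'})^{1/2}$. Since $f_{V\cup B}=0$ for $|B|>k'$, formula (2.2) yields
$$\|f(x_V,\cdot)-h\|\le\Sigma,\qquad(I_V^f)^{1/2}\le\|h\|+\Sigma.$$
By (4.4), $\|h\|\le2\|h(1-b)\|\le2\eta+2\Sigma$. Thus $(I_V^f)^{1/2}\le2\eta+3\Sigma$, whether $x_V$ is good or bad. Induction on $|V|$ gives
$$I_V^f\le C\eta^2\quad\text{a.e., for all }V.\tag{4.6}$$

*(iv) The fourth moment.* By (4.6), $\|f\|\le C\eta$. Also $f$ is bounded, because $f_S^2\le I_S^f$. Take $u=f^2\in\mathcal P_{2k}$ in Lemma 2.1, and use (2.3), (2.1), the Schwarz inequality and (4.6):
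$$\|u\|^2\le C\sum_AE\big[I_A^f(I_A^u)^{1/2}\big]\le C\Big(\sum_AE(I_A^f)^2\Big)^{1/2}\|u\|\le C\eta^2\|u\|.$$
Hence $\|f\|_4\le C\eta$. ∎

Call a random array $X$ *$a$-tame* if, for every statistic $g$ of order $k$ and every $0<\eta<1$,
$$\Pr(|g(Y)|>\eta)\le\eta\quad\text{implies}\quad\Pr(|g(X)|\ge1)\le a\sqrt\eta.$$
Here $Y$ is a null array of the same length as $X$. Subarrays of an $a$-tame array are $a$-tame.

**Lemma 4.4.** *Suppose that $X$ has a density, and that $E|f(X)|\le a\|f\|_4$ and $EN(X)\le a\|N\|$ for all $f,N\in\mathcal P_k$ with $N\ge0$. Then $X$ is $Ca$-tame.*

*Proof.* If $g$ has bounded terms, Lemma 4.3 gives $1\{|g|\ge1\}\le|f|+N$ almost everywhere, and we take expectations. In general, truncate each term of $g$ at $\pm t$. For large $t$ the truncated statistic satisfies the hypothesis with $2\eta$. At each point it eventually equals $g$, so we may let $t\to\infty$. ∎

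*Proof of Theorem 4.1.* For $u\in\mathcal P_{2k}$ we have
$$Eu(X^*)=\langle L_x,u\rangle\le\Omega_{2k}(x)^{1/2}\|u\|.$$
Apply this to $u=N$, and to $u=f^2$ with $f\in\mathcal P_k\cap L^4$. Since $\Omega_{2k}\ge1$, Lemma 4.4 applies with $a=\Omega_{2k}(x)^{1/2}$. ∎

*Proof of Corollary 4.2.* Let $X$ be a sample from $P$ and $X^*$ its smoothed copy. Choose $t_n\to\infty$ so slowly that $\Pr(|F_n(X^*)|\ge t_n)\to1$. Theorem 4.1 applies to $F_n/t_n$ with some $\eta_n\to0$. Conditioning on $X$, we obtain for each fixed $a$
$$1-o(1)\le\Pr(\Omega_{2k}(X)>a)+C\sqrt{a\eta_n}.$$
Finally, $\Omega_{2k}$ is invariant under rotations. ∎

## 5. Comparison of power

A test $\{F>0\}$ may have power although $F$ does not diverge. We can cover such tests if their alternative is diluted.

**Theorem 5.1.** *Given $k$, $\tau$ and $0<\alpha<1$, there is an $\varepsilon>0$ such that the following holds for all $n$, $p$ and $P$.*

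*Let $F$ have order $k$, and let $\Delta$ be the power minus the size of the test $\{F>0\}$ against $n$ observations from $(1-\varepsilon)\gamma+\varepsilon P_\tau$ in random orientation. Then the level $\alpha$ test $\{\Omega_{2k}>D_{2k}/\alpha\}$ has power at least $\Delta-\alpha$ against $n$ observations from $P$.*

We need two lemmas. The first is a qualitative form of the restriction lemma of Kabanets, Kane and Lu (2017), transferred from the cube to our sample space. We give a direct proof.

**Lemma 5.2.** *For $0<\eta<1$ there is an $\varepsilon=\varepsilon(k,\eta)>0$ with the following property. Let $W$ contain each index independently with probability $\varepsilon$, and let $Y^W$ be obtained from $Y$ by redrawing the observations in $W$. Then every $F$ of order $k$ satisfies*
$$\Pr\big(|F(Y^W)-F(Y)|>\eta|F(Y)|\big)\le\eta^2.$$

*Proof.* Draw two null samples $Y^+,Y^-$ and uniform signs $z_i$, and put $Y_i=Y_i^{z_i}$. Reversing the signs in $W$ produces $Y^W$. Given $Y^\pm$, we have $F(Y)=q(z)$ for a polynomial $q$ of degree at most $k$ on the cube. Call such a polynomial *flat* if its variance is at most $\theta=\eta^4/36$ times its squared mean.

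Let $W_0=\{1,\dots,n\}$, and form $W_{r+1}$ by keeping each element of $W_r$ with probability $\lambda$. Let $q_r$ be $q$ with the signs outside $W_r$ frozen. Condition on the history up to stage $r$, and put $a^2=Eq_r^2$. If $a=0$, then $q_{r+1}$ is flat.

Otherwise, Bonami's inequality $Eq_r^4\le9^ka^4$ (O'Donnell 2014, Ch. 9) and the Paley–Zygmund inequality give
$$\Pr(|q(z)|\ge a/\sqrt2)\ge9^{-k}/4.$$
Let $\mu$ and $v$ be the mean and variance of $q_{r+1}$. Each monomial meets $W_{r+1}$ with probability at most $k\lambda$, so $Ev=E(q(z)-\mu)^2\le k\lambda a^2$. Hence, with probability at least
$$9^{-k}/4-25k\lambda-4k\lambda/\theta,$$
we have both $|\mu|\ge a/\sqrt2-a/5\ge a/2$ and $v\le\theta a^2/4$, and then $q_{r+1}$ is flat. Choose $\lambda$ to make this probability at least $9^{-k}/8$.

Choose $s$ with $(1-9^{-k}/8)^s\le\eta^2/2$, and put $W=W_s$, $\varepsilon=\lambda^s$. Except with probability $\eta^2/2$, some $q_r$ with $r\le s$ is flat. Condition on the history up to the first such stage, and let $\mu$ now be the mean of $q_r$.

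Both $z$ and its reversal on $W\subset W_r$ are uniform on the corresponding subcube. By Chebyshev's inequality, both values of $q$ lie within $\eta|\mu|/3$ of $\mu$, except with probability at most $18\theta/\eta^2=\eta^2/2$. They then differ by at most $\eta|q(z)|$. ∎

**Lemma 5.3.** *Let $W$ be as in Lemma 5.2. Suppose that, given $W$, the array $X_W$ is $a$-tame and independent of $Y$. Then for $F$ of order $k$,*
$$\Pr\big(\operatorname{sign}F(X_W,Y_{W^c})\ne\operatorname{sign}F(Y)\big)\le\eta+a\sqrt\eta.$$

*Proof.* Given $(Y,W)$, the statistic $g(y)=F(y,Y_{W^c})-F(Y)$ has order $k$. By Lemma 5.2 and Markov's inequality, outside a set of $(Y,W)$ of probability at most $\eta$, the null probability of $|g|>\eta|F(Y)|$ is at most $\eta$.

If $F(Y)\ne0$, apply tameness to $g/|F(Y)|$. If $F(Y)=0$, apply it to $g/t$ and let $t\downarrow0$. ∎

*Proof of Theorem 5.1.* Choose $\eta$ with $\eta+C(\eta D_{2k}/\alpha)^{1/2}\le\alpha$, where $C$ is the constant of Theorem 4.1, and put $\varepsilon=\varepsilon(k,\eta)$. If $X$ is a sample from $P$, then $(X^*_W,Y_{W^c})$ is a sample from the diluted alternative in random orientation.

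Given any $X$ with $\Omega_{2k}(X)\le D_{2k}/\alpha$, Theorem 4.1 and Lemma 5.3 show that the decisions of the test on this sample and on $Y$ differ with probability at most $\alpha$. Therefore $\Delta\le\alpha+\Pr(\Omega_{2k}(X)>D_{2k}/\alpha)$. ∎

## 6. Rare substructures

For small substructures we can say explicitly what is detectable. In this section the universal test and its competitors have the same order and see the same data.

Fix $k\ge2$, let $n\to\infty$ with $p/\log n\to\infty$, and put $\tau=1/\log n$. Let $u_1,\dots,u_m$ be arbitrary points of $R^p$, with $m\le\sqrt n$. Under the alternative we observe the $m$ points $\rho Ru_i+\tau Z_i$ and $n-m$ independent standard normal points, in random order.

For $|T|=j$, let $G=G(u_T)$ be the matrix $(\langle u_i,u_l\rangle/p)_{i,l\in T}$, and put
$$J(u_T)=\frac p2\big(\operatorname{tr}G-j-\log\det G\big).$$
This is $p$ times the relative entropy of $N(0,G)$ with respect to $N(0,I_j)$. Define the *apparent size* of the substructure by
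$$M_k(u)=\max_{1\le j\le k}\Big(\sum_{|T|=j}e^{J(u_T)/2}\Big)^{1/j}.$$

For points of length $\sqrt p$, the weight $e^{J/2}$ is the $(-p/2)$th power of the volume spanned by their directions. A comparison of Wishart densities shows that the weight is proportional to the likelihood ratio for a spherical normal distribution, of variance 2, on a random subspace of dimension $p/2$. Curiously, the dimension singled out by Huber supplies the right weight for every shape.

Put $s=\frac12(1-1/\log n)$ and
$$\ell(x_T)=\frac{e^{sJ(x_T)}}{Ee^{sJ(Y_T)}},\qquad\psi(x_S)=\sum_{T\subset S}(-1)^{|S\setminus T|}\ell(x_T),\qquad U_j=\sum_{|S|=j}\psi(x_S).$$
The *volume test* rejects if $U_j>(n\log^kn)^{j/2}$ for some $1\le j\le k$. It does not depend on $m$ or on $u$.

**Theorem 6.1.** *Under the assumptions of this section:*

*(a) The size of the volume test tends to 0. If $M_k(u)\ge\sqrt n\,\log^kn$, its power tends to 1.*

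*(b) If $M_k(u)\le\sqrt n/\log^kn$, the difference between the power and the size of $\{F>0\}$ tends to 0, uniformly over all $F$ of order $k$. The same holds for tests based on the signs of a bounded number of such statistics.*

By conditioning, the theorem extends to random $u$ satisfying the hypotheses with probability tending to 1. It thus covers samples from any distribution having $N(0,\tau^2I_p)$ as a convolution factor.

**Lemma 6.2.** *If $|T|=j\le k$, $p\ge2k+6$, and the eigenvalues $t_i$ of $G(u_T)$ lie in $(0,2]$, then*
$$\kappa(u_T)\le C\tau^{-j(j+5)/2}e^{J(u_T)}.$$

*Proof.* Put $r=\rho^2$. In an eigenbasis of $\sum_{a\in T}u_au_a^t$ we have $\sum_a\langle u_a,Ru_a\rangle=p\sum_it_iR_{ii}$.

Given the first $i-1$ columns of $R$, the entry $R_{ii}$ is distributed as $a\theta$, where $0\le a\le1$ and $\theta$ is one coordinate of a uniform unit vector in $R^{p-i+1}$. The density of $\theta$ is symmetric and at most $C\sqrt p\,(1-\theta^2)^{q/2}$, with $q=p-i-2$. By symmetry, the moment generating function is largest for $a=1$. So (3.2) is at most the product over $i$ of
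$$C\sqrt p\,(1-r^2)^{-p/2}\int_{-1}^1(1-\theta^2)^{q/2}\exp\frac{pt_ir(\theta-r)}{1-r^2}\,d\theta.$$

The logarithm of the integrand has second derivative at most $-q$. The integral is therefore at most $\sqrt{2\pi/q}$ times the maximum of the integrand. With $y=(1-\theta^2)/(1-r^2)$ we have $2r(\theta-r)\le\theta^2-r^2=(1-r^2)(1-y)$. The $i$th factor is thus at most
$$C(1-r^2)^{-(i+2)/2}\max_{y>0}\,y^{q/2}e^{pt_i(1-y)/2}\le C\tau^{-(i+2)}e^{p(t_i-1-\log t_i)/2}.$$
Here the maximum is attained at $y=q/(pt_i)$, and we have used $1-r^2\ge\tau^2$ and $t_i\le2$. Multiplication over $i$ completes the proof. ∎

**Lemma 6.3.** *Let $v_i=\rho Ru_i+\tau Z_i$. With probability tending to 1, $M_k(v)\ge\min\{n,M_k(u)/C\}$.*

*Proof.* By invariance we may omit $R$. Put $\omega=(\log n/p)^{1/2}\to0$. The normal and Bernstein tail bounds show that, with probability tending to 1, for all $i,l$,
$$|\langle u_i,Z_l\rangle|\le C\omega\sqrt p\,|u_i|,\qquad|\langle Z_i,Z_l\rangle-p\delta_{il}|\le C\omega p.$$
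If $J(v_T)>2k\log n$ for some $|T|\le k$, then $M_k(v)\ge n$. Otherwise $G(v_T)-I=O(\omega)$ for all such $T$. Then $|u_i|=O(\sqrt p)$, and
$$G(v_T)-I=\rho^2\big(G(u_T)-I\big)+O(\tau\omega).$$
So both Gram matrices are within $O(\omega)$ of $I$, and they differ by $O(\tau\omega)$. Between them, the gradient $\frac p2(I-G^{-1})$ of $J$ is $O(p\omega)$. Hence $J(v_T)-J(u_T)=O(p\tau\omega^2)=O(1)$, uniformly in $T$. ∎

*Proof of Theorem 6.1(a).* Append a standard normal point to $r<k$ fixed, linearly independent points. Then $J$ increases by
$$\xi_r=\tfrac12\big(\chi_r^2+\chi_{p-r}^2-p-p\log(\chi_{p-r}^2/p)\big),$$
where $\chi^2_r$ and $\chi^2_{p-r}$ are the independent squared lengths of its components along and across their span. The law of $\xi_r$ does not depend on the fixed points. For $0<\lambda<1$ with $(1-\lambda)p\to\infty$, the gamma integral and Stirling's formula give
$$Ee^{\lambda\xi_r}=\Big(\frac p{2e}\Big)^{\lambda p/2}(1-\lambda)^{-(1-\lambda)p/2}\,\frac{\Gamma\big(\frac{(1-\lambda)p-r}2\big)}{\Gamma\big(\frac{p-r}2\big)}\sim(1-\lambda)^{-(r+1)/2}.$$

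We use this with $\lambda=s$ and $\lambda=2s$, and put $\Lambda=(\log n)^{k/4}$. The denominators in $\ell$ lie between 1 and $C$. For linearly independent $x_T$ and $|T|+|A|\le k$,
$$E\ell(x_T,Y_A)=\ell(x_T),\qquad\|\ell(x_T,Y_A)\|\le C\Lambda^{|A|}\ell(x_T).\tag{6.1}$$
Thus $\psi$ has mean zero in each variable. Under the null, $EU_j=0$ and $EU_j^2\le C(n\Lambda^2)^j$, so the size tends to 0 by Chebyshev's inequality.

Under the alternative, condition on the planted points $v$ and their positions. Put
$$H_i=\sum_{|T|=i}\ell(v_T),\qquad H=\max_{1\le i\le k}H_i^{1/i},$$
and let the maximum be attained at $j$. Since $2s\le1$, we have $H\ge M_k(v)^{2s}/C$. By Lemma 6.3 we may assume $H\ge\sqrt n\log^kn/C$. In particular, $m=o(H)$.

Group the terms of $U_j$ by the set $A$ of background points they involve. The group $A=\emptyset$ equals
$$\sum_{i=0}^j(-1)^{j-i}\binom{m-i}{j-i}H_i=H^j\big(1+O(m/H)\big).$$
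The other groups are centered and orthogonal. By (6.1), a group with $|A|=a$ has norm at most
$$C\Lambda^a\sum_{i\le j-a}m^{j-a-i}H^i\le C\Lambda^aH^{j-a}.$$
Their total variance is at most $C\sum_{a=1}^j(n\Lambda^2)^aH^{2(j-a)}=o(H^{2j})$. Hence $U_j/H^j\to1$ in probability, and the test rejects with probability tending to 1. ∎

*Proof of Theorem 6.1(b).* Fix $\eta$, and take $\varepsilon$ and $W$ from Lemma 5.2. With probability tending to 1, $n'=|W|\ge\varepsilon n/2$. On this event, place the planted points in $W$ by a uniformly random injection $\iota$, and fill the rest of $W$ with fresh normal points. Call this array $X_W$. By symmetry, $(X_W,Y_{W^c})$ has the alternative distribution.

Let $f\in\mathcal P_k$ be a function of the variables in $W$. For $T\subset\{1,\dots,m\}$ with $|T|=j\le k$, let $f^T$ be the sum of those $f_S$ for which $S$ meets the range of $\iota$ exactly in $\iota(T)$. It depends only on the planted points in $T$ and on the background. Their joint density has norm $\kappa(u_T)^{1/2}$. Therefore
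$$E\big[|f^T(X_W)|\,\big|\,\iota\big]\le\kappa(u_T)^{1/2}\|f^T\|,\qquad E_\iota\|f^T\|^2\le2^k\binom{n'}j^{-1}\|f\|^2,$$
where the second bound follows from (2.1).

The hypothesis gives $J(u_T)\le k\log n=o(p)$, so Lemma 6.2 applies for large $n$. Summing over $T$, we obtain
$$E|f(X_W)|\le2^{k/2}\|f\|\Big[1+C\sum_{j=1}^k\Big(\frac{M_k(u)(\log n)^{(k+5)/4}}{\sqrt{n'}}\Big)^j\Big].$$
Since $(k+5)/4<k$, the bracket tends to 1. By Lemma 4.4, $X_W$ is $C$-tame for large $n$, with $C$ independent of $\eta$.

By Lemma 5.3, the signs of $F(X_W,Y_{W^c})$ and $F(Y)$ differ with probability at most $\eta+C\sqrt\eta+o(1)$, uniformly in $F$. The coupling does not depend on $F$, so a union bound handles a bounded number of statistics. Let $\eta\to0$. ∎

*Example.* Let $p\ge m\ge k$. Consider a loose clump of points of length $\sqrt p$, with all inner products equal to $2(\beta p\log n)^{1/2}$, where $0<\beta<1/(k-1)$. Then $J(u_T)\sim2\beta\binom j2\log n$, so
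$$M_k(u)=m\,n^{\beta(k-1)/2+o(1)}.$$
The boundary for order $k$ is therefore $m=n^{(1-\beta(k-1))/2+o(1)}$. Each additional order gains a power of $n$. In particular, no threshold test built from pairs can replace the volume test.

## 7. Limitations and open questions

Some blur is necessary. Let $P$ be uniform on $n^3$ points drawn from $\gamma$. Averaged over these points, a sample from $P$ is within $1/n$ of a null sample in total variation. So any given test has power at most its size plus $1/n$ against some such $P$. Yet a statistic of order 1 that knows the lengths of the support points separates $P$ from $\gamma$ perfectly, in every orientation.

The results compare statistics of bounded order and make no claim about all feasible algorithms. A maximization over all projection directions, for instance, is in general not of bounded order. Our constants grow quickly with $k$ and $1/\tau$, and (3.1) is expensive to evaluate.

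Two questions remain open. We do not know whether the dilution in Theorem 5.1 can be replaced by giving the universal test a bounded multiple of the sample size and a higher order. We have also taken the null distribution as known. If the data are first standardized by their own mean and covariance, the observations become dependent, and Proposition 3.1 needs a new proof.
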